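# Best Convex Interpolation of Scattered Data in R³: Smoothness and Singularities of the Convex Thin Plate Spline

Claude

*Autonomous unpublished manuscript*

We study the convex function of least bending energy on a bounded convex plane domain that interpolates finitely many strictly convex data. Inside the domain it is shown to be a $C^2$ function plus a nonnegative combination of thin plate kernels. Each coefficient is either zero or exactly the value that the Lagrange multiplier would produce without the constraint. Away from the data points the Hessian is locally Hölder continuous wherever it does not vanish.

## 1. INTRODUCTION

Andersson, Elfving, Iliev, and Vlachkova [2] interpolate convex data $(V_i,z_i)$, $V_i\in R^2$, by a constrained version of Nielson's minimum norm network [18]. They require convexity along the edges of a triangulation and show, for strictly convex data, that the optimal second derivative is the positive part of an edgewise linear function. They also point out that a convex surface through the network is hard to find and may not exist. Other norms have since been treated; see [20].

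The model for this work is univariate. There the second derivative of the best convex interpolant of strictly convex data is the positive part of a continuous broken line [9, 16]. The interpolant is therefore $C^2$, like the cubic spline. In two variables the unconstrained minimizer of the bending energy is the thin plate spline [6], a smooth function plus a combination of the kernels $|x-V_i|^2\log|x-V_i|$. When the whole surface is required to be convex, three questions arise:

(i) *Characterization*. Is the Hessian again a positive part?

(ii) *Smoothness*. How smooth is the surface between the data points?

(iii) *Singularities*. What becomes of the thin plate kernels?

The first is a matter of duality, along the lines of Micchelli and Utreras [17] and Lions [14]. The other two are harder, because a convex function that is affine along segments may admit no local convex perturbation. For first order functionals with a convexity constraint, $C^{1,1}$ and $C^{1,\alpha}$ estimates are due to Caffarelli and Lions (see [15]), McCann, Rankin, and Zhang [15], Wang and Zhou [21], and Chen, Figalli, and Zhang [5]. The basic competitor in that theory is the maximum of the solution and an affine function, which has infinite bending energy. Caffarelli and Friedman [3] proved $C^2$ regularity for a plate over an obstacle, where the constraint acts on the values. Through the Airy function our problem is also related to the masonry model of Giaquinta and Giusti [8].

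Our main result, Theorem 2.2, answers (ii) and (iii). The constraint either leaves a thin plate singularity intact or removes it, and in the second case the surface is $C^2$ across the data point. Nothing intermediate occurs. Section 3 bounds the Hessian, Section 4 estimates its oscillation between the data points, and Section 5 treats the data points and gives examples.

*Remark* 1.1. We do not prove Hölder continuity of the Hessian at its zeros or at data points with a nonzero multiplier. Nor do we reduce the problem to finitely many equations, as is done for networks in [2].

## 2. THE MINIMIZATION PROBLEM

Let $\Omega\subset R^2$ be bounded, open, and convex. Let $V_1,\dots,V_n\in\bar\Omega$ be distinct and not collinear.

DEFINITION 2.1. The data are *strictly convex* if for each $i$ there is an affine function $l_i$ with $l_i(V_i)=z_i$ and $l_i(V_j)<z_j$ for $j\ne i$.

We assume this throughout. It holds for the strictly convex data of [2]. For functions in the Sobolev space $H^2(\Omega)$ put
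$$\langle F,G\rangle=\int_\Omega D^2F:D^2G,\qquad \|F\|^2=\langle F,F\rangle,$$
and consider the problem

(**P**) *Minimize $\|F\|$ over all convex $F\in H^2(\Omega)$ with $F(V_i)=z_i$, $i=1,\dots,n$.*

THEOREM 2.1. *Problem* (**P**) *has a unique solution $F$. There are numbers $\alpha_i$ such that $\ell(G):=\langle F,G\rangle-\sum\alpha_iG(V_i)$ satisfies*
$$\ell(F)=0,\qquad \ell(G)\ge0\quad\text{for all convex }G\in H^2(\Omega).\tag{2.1}$$
*Moreover $D^2F\,dx$ is the positive part of a symmetric matrix measure $M$ on $\bar\Omega$ with $\int D^2G:dM=\sum\alpha_iG(V_i)$ for all smooth $G$.*

*Proof.* A radial mollification of $\max_i l_i$ is feasible. The feasible set is closed and convex, and $\|G\|^2+\sum G(V_i)^2$ is the square of an equivalent norm on $H^2$. This gives existence and uniqueness.

Strict convexity is an open condition on $z$. Hence the minimum of $\frac12\|F\|^2$ is a convex function of the data that is finite near $z$, and it has a subgradient $\alpha$ there. Then $F$ minimizes
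$$\tfrac12\|G\|^2-\sum\alpha_iG(V_i)\tag{2.2}$$
over the cone of convex functions, which is (2.1).

By Krein's extension theorem for positive functionals, $\ell(G)=\int D^2G:d\Lambda$ for smooth $G$, where $\Lambda$ is a positive semidefinite measure. Approximate $F$ in $H^2$ by mollified dilations, which are convex. Fatou's lemma shows that the absolutely continuous part of $\Lambda$ is orthogonal to $D^2F$ a.e. Take $M=D^2F\,dx-\Lambda$. ∎

Fix such multipliers, and call $V_i$ *loaded* if $V_i\in\Omega$ and $\alpha_i\neq0$. All other points of $\Omega$ are *unloaded*. Our main result is the following.

THEOREM 2.2. *Let the data be strictly convex and let $F$ solve* (**P**).

(i) *There are $c_i\ge0$ and $F_0\in C^2(\Omega)\cap H^3_{\rm loc}(\Omega)$ such that*
$$F(x)=F_0(x)+\sum_{V_i\ \rm loaded}c_i\,|x-V_i|^2\log\frac1{|x-V_i|}.$$

(ii) *At each loaded point exactly one of the following holds:*

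- (a) *$\alpha_i<0$, $c_i=-\alpha_i/8\pi$, and $F_0$ is biharmonic near $V_i$;*
- (b) *$c_i=0$ and $\det D^2F(V_i)=0$.*

(iii) *On the set of unloaded points, $F$ is biharmonic where $\det D^2F>0$, and locally $C^{2,\gamma}$ where $D^2F\ne0$. Here $\gamma>0$ is an absolute constant.*

(iv) *$F\in C^{1,1/2}(\bar\Omega)$.*

The proof occupies the rest of the paper. We write $B_r=B(0,r)$, and subscripts $1,2$ on functions denote partial derivatives. We begin with (iv), using one-sided difference quotients as in Savaré [19].

*Proof of* (iv). Assume $B_1\subset\Omega$ and $F\in C^{0,\beta}(\bar\Omega)$, $\beta\le1$. For $y\in B_1$ and $0<h<1/2$, the function $G(x)=(1-h)^{-2}F((1-h)x+hy)$ is convex, and $\|G\|^2\le(1-h)^{-2}\|F\|^2$. By (2.1),
$$\|G-F\|^2\le\|G\|^2-\|F\|^2-2\sum\alpha_i(G-F)(V_i)\le Ch^\beta.$$
If $x_0\in\Omega$ and $x\in\Omega\cap B(x_0,h/2)$, the points $(1-h)x+hy$ cover $B((1-h)x_0,h/2)$. Let $H$ be the mean of $D^2F$ over this disc. Averaging in $y$ gives
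$$\int_{\Omega\cap B(x_0,h/2)}|D^2F-H|^2\le Ch^\beta.$$
By the theorems of Campanato and Morrey [7, Chap. III], the same bound holds without $H$, and $\nabla F\in C^{0,\beta/2}(\bar\Omega)$. Sobolev's embedding allows $\beta=1/2$. Then $F$ is Lipschitz, and we repeat the argument with $\beta=1$. ∎

The other assertions are local. Suppose that the closure of $B(y,4R)$ lies in $\Omega$ and contains no loaded point except possibly $y$. We call $u(x)=R^{-2}F(y+Rx)$, $x\in B_4$, a *local copy* of $F$. Let $a=\Delta u\ge0$, and let $\alpha$ be the multiplier at $y$, with $\alpha=0$ if $y$ is unloaded. By convexity $|D^2u|\le a$.

Put $m=R^{-2}\ell(|x|^2/2)$. If $\varphi\in H^2$ has compact support in $B_4$ and $\kappa,\varepsilon\ge0$, then (2.1) gives
$$D^2\varphi\ge-\kappa D^2u-\varepsilon I\ \text{ a.e.}\quad\Longrightarrow\quad\int a\,\Delta\varphi\ge\alpha\varphi(0)-m\varepsilon.\tag{2.3}$$

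We shall use the following fact [13]. For $t>5/2$, the biharmonic function on a disc with Cauchy data in $H^t\times H^{t-1}$ lies in $H^{t+1/2}$. In particular its $C^2$ norm on the closed disc is bounded by a constant times the norm of the data. The function
$$g_s(x)=s^2-|x|^2+2|x|^2\log(|x|/s)$$
has zero Cauchy data on $\partial B_s$ and satisfies $\Delta^2g_s=16\pi\delta_0$ and $D^2g_s=4\log(|x|/s)I+O(1)$.

LEMMA 2.1. *Let $H$ be the mean of $D^2u$, and $e$ the $L^2$ norm of $D^3u$, over $B_1\setminus B_{1/2}$. There is an absolute $C_0$ such that, if $\alpha\le0$ and $H\ge C_0(e+|\alpha|)I$, then $u-\frac{\alpha}{8\pi}|x|^2\log|x|$ is biharmonic in $B_{1/2}$.*

*Proof.* By Poincaré's inequality and Fubini's theorem, there are a quadratic $q$ with Hessian $H$ and a radius $s\in(1/2,1)$ such that the Cauchy data of $u-q$ on $\partial B_s$ have norm at most $Ce$ in $H^3\times H^2$. Let $h$ be biharmonic with these data. Then $q+h+\alpha g_s/16\pi$ is convex in $B_s$ if $C_0$ is large. It is also the unique minimizer of (2.2) on $B_s$ among all functions with the Cauchy data of $u$. Substituting it for $u$ preserves convexity, so it equals $u$. ∎

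Finally, with the notation $[f,g]=f_1g_2-f_2g_1$, we record the identity
$$|D^3u|^2=|\nabla a|^2-2[u_{11},u_{12}]-2[u_{12},u_{22}].\tag{2.4}$$

## 3. THE GROWTH OF THE HESSIAN

Let $u$ be a local copy. Put $b=1+a$ and $L=C(1+m+|\alpha|+\int_{B_4}a^2)$, where $C$ is a large absolute constant.

THEOREM 3.1. (i) *$b\in W^{1,1}(B_1)$, and $\int_{B_1\cap\{b\le T\}}|\nabla b|^2\le8LT$ for $T\ge1$.*

(ii) *Almost all radii in $(0,1)$ are good in the following sense. If $\omega$ is an annulus bounded by two good circles about $0$, then $b\le\max_{\partial\omega}b$ a.e. in $\omega$. If $\alpha\ge0$, the same holds for the disc bounded by a good circle.*

(iii) *A.e. in $B_{1/2}$ we have $b\le CL\log(2/|x|)$, and $b\le CL$ if $\alpha\ge0$.*

(iv) *If $a$ is bounded in $B_{1/2}$, then $D^3u\in L^2(B_{1/4})$, with a bound depending only on $L$ and $\sup_{B_{1/2}}a$.*

The idea is to use $(\eta-1/b)_+$ as a test function in (2.3). Since $b$ is only known to lie in $L^2$, we define the test function implicitly. Fix a smooth concave $\eta_0$ that equals $1$ on $B_1$ and is positive exactly on $B_2$. For $K\ge1$ let $\eta=\eta_0/K$.

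LEMMA 3.1. *For all small $t>0$ there is $\varphi\in H^2(R^2)$ with $0\le\varphi\le\eta_+$ such that $v=u+t(\varphi-\eta)$ is convex in $B_3$. With $b_t=1+\Delta v$, it satisfies*
$$\varphi=(\eta-1/b_t)_+\ \text{ a.e. in }B_3,\qquad t\int(\Delta\varphi)^2+\int b_t^2|\nabla\varphi|^2\le L/K.\tag{3.1}$$

*Proof.* First replace $u$ by a mollification. Let $A=1+\Delta u-t\Delta\eta$. Choose $\delta>0$ with $A\le1/(4\delta)$ on $B_3$, and put $\beta(s)=1/\max(s,\delta)$. The obstacle problem
$$\varphi\ge0,\qquad A+t\Delta\varphi\le\beta(\eta-\varphi),\quad\text{with equality where }\varphi>0,$$
has a bounded monotone nonlinearity. It has a solution in $H_0^1(B_3)$, which lies in $W^{2,q}$ for all finite $q$ [11, Chap. IV].

Let $\Gamma$ be smooth and convex with $(s-2)_+\le\Gamma(s)\le(s-1)_+$ and $\Gamma''$ bounded. Put $\bar\varphi=\delta\Gamma(\eta/\delta)$. Then $t\Delta\bar\varphi\le Ct/\delta$. So for $t$ below an absolute constant,
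$$A+t\Delta\bar\varphi\le1/(2\delta)\le\beta(\eta-\bar\varphi).$$
Thus $\varphi-\bar\varphi$ is subharmonic where it is positive, and $\varphi\le\bar\varphi\le(\eta-\delta)_+$. With $p=\eta-\varphi$ we obtain
$$p\,b_t\le1\ \text{ where }p>0,\qquad p\,b_t=1\ \text{ where }\varphi>0.\tag{3.2}$$

To prove that $v=u-tp$ is convex we use the concavity maximum principle of Korevaar [12] and Kennington [10]; see also [1]. Suppose that $v(z)-\frac12(v(x)+v(y))$, where $z=\frac12(x+y)$, has a positive maximum over $\bar B_3\times\bar B_3$. At that point $p(z)<\frac12(p(x)+p(y))$, since $u$ is convex. As $\eta$ is concave and $p\le\eta$, this forces $\varphi(z)>0$.

Let $\xi=p(x)_+$, $\xi'=p(y)_+$, and $s=\frac12(\xi+\xi')$, so that $s>p(z)>0$. Move $x$ by $h\xi\nu$ and $y$ by $h\xi'\nu$; a point on $\partial B_3$ does not move. Average over unit vectors $\nu$ and let $h\to0$. By maximality and (3.2),
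$$s^2\Big(\frac1{p(z)}-1\Big)\le\tfrac12(\xi-\xi^2+\xi'-\xi'^2)\le s-s^2.$$
Hence $s\le p(z)$, a contradiction. So $v$ is convex, and $pb_t\le1$ everywhere.

Since $\Delta\varphi=0$ a.e. on $\{\varphi=0\}$,
$$\int b_t\Delta\varphi=-\int\nabla\beta(p)\cdot\nabla\varphi=\int b_t^2(\nabla\eta-\nabla\varphi)\cdot\nabla\varphi\le\tfrac12\int_{B_2}b_t^2\big(|\nabla\eta|^2-|\nabla\varphi|^2\big).$$
Insert $b_t=1+a-t\Delta\eta+t\Delta\varphi$ on the left and in the term with $\nabla\eta$. For small $t$ this yields
$$\int a\Delta\varphi+\frac t2\int(\Delta\varphi)^2+\frac12\int b_t^2|\nabla\varphi|^2\le\frac C{K^2}\Big(1+\int_{B_3}a^2\Big).\tag{3.3}$$

Now remove the mollification, keeping $t$ fixed. By (3.3), a subsequence of the functions $\varphi$ converges weakly in $H^2$, hence uniformly and in $H^1$. Convexity, (3.3), and the relations $pb_t\le1$ and $\varphi(pb_t-1)=0$ pass to the limit. These relations give the first part of (3.1). Finally $D^2\varphi\ge-t^{-1}D^2u-(C/K)I$, so (2.3) gives $\int a\Delta\varphi\ge-(|\alpha|+Cm)/K$. Together with (3.3) this proves the second part. ∎

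LEMMA 3.2. *Let $D^2u$ be bounded in an open set $W$ and let $\chi\in C_0^\infty(W)$. Put $u^y(x)=u(x+\chi(x)y)$ and $v^y=\frac12(u^y+u^{-y})$. For small $y\in R^2$ we have $|v^y-u|\le C|y|^2$, $D^2v^y\ge-C|y|^2I$, and*
$$2\int a\,\Delta(v^y-u)+\tfrac14\int(\Delta u^y-\Delta u^{-y})^2\le C|y|^2.$$

*Proof.* The first bound is Taylor's formula. The Hessian of $u^y$ is a positive semidefinite matrix plus $(y\cdot\nabla u(x+\chi y))D^2\chi$. Since $\nabla u$ is locally Lipschitz, the second bound follows.

Let $Q(y)=\int(\Delta u^y)^2$. After the substitution $x'=x+\chi(x)y$, this is the integral of a quadratic form in $(\nabla u,D^2u)(x')$ whose coefficients are smooth in $y$. Hence $\frac12(Q(y)+Q(-y))-Q(0)\le C|y|^2$. The parallelogram law and $(\Delta v^y)^2-a^2\ge2a\Delta(v^y-u)$ complete the proof. ∎

*Proof of Theorem* 3.1. (i) By (3.1), $b_t\to b$ in $L^2$. In $B_1$ we have $b_t\nabla\varphi=\nabla\log\max(b_t,K)$. Therefore
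$$\int_{B_1}|\nabla\log\max(b,K)|^2\le L/K,\qquad K\ge1.$$
So $b\in W^{1,1}$, and the integral of $|\nabla b|^2$ over $\{2^j<b\le2^{j+1}\}$ is at most $4L2^j$. Summation gives (i), and also
$$b^{-3/4}\nabla b\in L^2(B_1).\tag{3.4}$$

(ii) Take $K=1$ and write $\varphi^t$ for $\varphi$. These functions are bounded in $H^1$ and tend in $L^2(B_1)$ to $\varphi^0=1-1/b$. Choose a sequence $t\to0$ along which the $L^2$ errors are summable. Apply $\|f\|_\infty^2\le C\|f\|_{L^2}\|f\|_{H^1}$ on circles and integrate in the radius. It follows that the convergence is uniform on almost every circle. Call such a circle good if, in addition, $\log b$ belongs to $H^1$ on it.

Let $T>\max_{\partial\omega}b$. Choose a smooth convex $\Gamma$, with $\Gamma''$ bounded, that vanishes up to $1-1/T$ and has $0<\Gamma'\le1$ beyond. For small $t$, the function $\psi$ equal to $\Gamma(\varphi^t)$ in $\omega$ and to $0$ elsewhere lies in $H^2$ and has compact support in $\omega$. Since $u+t\varphi^t$ is convex in $B_1$, we have $D^2\psi\ge-t^{-1}D^2u$. By (2.3), $\int b\Delta\psi\ge0$.

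To pass to the limit we show that $b^{3/4}\nabla\varphi^t$ is bounded in $L^2(B_1)$. There $b^{3/2}\le2b_t^2+2|t\Delta\varphi^t|^{3/2}$, and the first term is covered by (3.1). For the second we use Hölder's inequality and the Gagliardo–Nirenberg inequality $\|\nabla\varphi\|_8\le C\|\nabla\varphi\|_2^{1/4}\|\Delta\varphi\|_2^{3/4}$:
$$\int|t\Delta\varphi^t|^{3/2}|\nabla\varphi^t|^2\le C\big(t\|\Delta\varphi^t\|_2^2\big)^{3/2}\|\nabla\varphi^t\|_2^{1/2}\le CL^{7/4}.$$
Hence $b^{3/4}\nabla\varphi^t\rightharpoonup b^{3/4}\nabla\varphi^0$ in $L^2$. By (3.4), $\Gamma'(\varphi^t)b^{-3/4}\nabla b$ converges strongly in $L^2$. Integrating by parts, which is justified by truncating $b$, we obtain in the limit
$$\int_\omega\Gamma'(\varphi^0)\,b^{-2}|\nabla b|^2\le0.$$
So $\Gamma(\varphi^0)$ is constant in $\omega$. It vanishes on $\partial\omega$, and therefore $b\le T$.

(iii) Let $0<r\le1$ and $f=\min(b,T)$. By (i), there is a good radius $s\in(r/2,r)$ such that $f$ oscillates by at most $C\sqrt{LT}$ on $\partial B_s$. Some circle of radius in $(1/2,1)$ has mean of $f$ at most $CL$. By (i) and the Cauchy–Schwarz inequality, the two circular means differ by at most $C\sqrt{LT\log(2/r)}$.

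Take $T=C'L\log(2/r)$ with $C'$ large. Then $f<T$, and hence $b<T$, on $\partial B_s$. Do this for $r=1,1/2,1/4,\dots$ and apply (ii).

(iv) Use Lemma 3.2 with $W=B_{1/2}$ and $\chi=1$ on $B_{3/8}$. By (2.3), $\int a\Delta(v^y-u)\ge-C|y|^2$. Thus
$$\int_{B_{3/8}}(a(x+y)-a(x-y))^2\,dx\le C|y|^2.$$
So $a\in H^1(B_{1/3})$, and interior regularity for $\Delta$ gives the claim. ∎

## 4. THE UNLOADED POINTS

In this section $\alpha=0$. By Theorem 3.1, applied at each point, $u$ is locally in $C^{1,1}\cap H^3$.

THEOREM 4.1. *Let $H$ be the mean of $D^2u$, and $e$ the $L^2$ norm of $D^3u$, over $B_1$. Then $|D^2u-H|\le Ce$ a.e. in $B_{1/8}$. If $e<c|H|$, then $u\in C^{2,\gamma}(B_{1/8})$. The positive constants $C,c,\gamma$ are absolute.*

We shall show that in a shrinking family of rectangles, either the integral of $|D^3u|^2$ decreases or $u$ comes closer to a parabolic cylinder. The first lemma allows cut-off functions that depend on $\nabla u$.

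LEMMA 4.1. *Let $W\subset B_1$ be open. Let $\psi$ be Lipschitz in $W$, with $\psi+\kappa u$ locally convex for some $\kappa\ge0$. Let $0\le\zeta\in C_0^\infty(R)$, and suppose that $\operatorname{supp}\psi\cap\{u_1\in\operatorname{supp}\zeta\}$ is compact in $W$. Then*
$$\int_W\nabla a\cdot\nabla\big(\zeta(u_1)\psi\big)\le0.$$

*Proof.* Let a tilde denote mollification at scale $\varepsilon$, and put $\varphi=\zeta(\tilde u_1)\tilde\psi$. For small $\varepsilon$ we may regard $\varphi$ as supported in a fixed compact subset of $W$. With $\xi=\nabla\tilde u_1$,
$$D^2\varphi=\zeta D^2\tilde\psi+\zeta'(\xi\otimes\nabla\tilde\psi+\nabla\tilde\psi\otimes\xi)+\tilde\psi\zeta''\,\xi\otimes\xi+\tilde\psi\zeta'D^2\tilde u_1.$$
Let $\bar u(x)$ be the mean of $u$ over $B(x,\varepsilon)$. Since $0\le D^2u\le CI$, each of the matrices $-D^2\tilde\psi$, $\xi\otimes\xi$, and $\pm\varepsilon D^2\tilde u_1$ is at most $CD^2\bar u$. The mixed term is at least $-C(\varepsilon^{-1}\xi\otimes\xi+\varepsilon I)$. Hence
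$$D^2\varphi\ge-C'\varepsilon^{-1}D^2\bar u-C\varepsilon I.$$

In Lemma 3.2 take $\chi=1$ near the support of $\varphi$, and let $v$ be the mean of $v^y$ over $y\in B_\varepsilon$. Then $v=\bar u$ near that support, $D^2v\ge-C\varepsilon^2I$, and $\int a\Delta(v-u)\le C\varepsilon^2$. Applying (2.3) to $\varphi+C'\varepsilon^{-1}(v-u)$ gives $\int\nabla a\cdot\nabla\varphi\le C\varepsilon$. As $\varepsilon\to0$, the functions $\varphi$ converge uniformly with bounded gradients, and the lemma follows. ∎

The conclusion of Lemma 4.1 is unaffected by rotating or scaling the variables, by multiplying $u$ by a positive number, and by subtracting an affine function.

DEFINITION 4.1. Let $T\subset B_{1/2}$ be a rectangle with center $y$ and half-sides $r\le R$, and let $\nu$ be the unit normal to its long side. It is *$(\delta,A)$-controlled* if, for some affine $l$,
$$\sup_T\Big|u-\tfrac A2\big((x-y)\cdot\nu\big)^2-l\Big|\le C_1\delta r^2,\qquad\int_T|D^3u|^2\le\delta^2R/r.$$

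The absolute constant $C_1$ is fixed by the following observation.

($*$) Suppose that $B(y,2r)\subset B_{1/2}$ and $\int_{B(y,2r)}|D^3u|^2\le\delta^2$. On this disc $u$ is within $C\delta r^2$ of a quadratic whose Hessian is the mean of $D^2u$. If the smaller eigenvalue of that mean exceeds a large multiple of $\delta$, then $u$ is biharmonic in $B(y,r)$ by Lemma 2.1. Otherwise the square of half-side $r$ with axes along the eigenvectors is $(\delta,A)$-controlled, where $A$ is the larger eigenvalue.

Below, $\sigma T$ denotes $T$ dilated about its center.

LEMMA 4.2. *There are absolute $\lambda,\sigma\in(0,1/2)$ with the following property. Let $T$ be $(\delta,A)$-controlled, with $0<\delta\le\sigma A$ and $a\le4A$ in $T$. Then either*

(a) *$\int_{\sigma T}|D^3u|^2\le(1-\sigma)\delta^2R/r$, or*

(b) *some concentric rectangle $T'\subset T$ with half-sides $\lambda r/4$ and $\lambda R$ is $(\delta/2,A')$-controlled for some $A'$.*

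*Proof.* The number $\lambda$ is specified below. Suppose that both alternatives fail along a sequence with $\sigma\to0$. We omit the index and pass to subsequences freely. After normalization $\delta=1$, $T=(-1,1)\times(-N,N)$ with $N\ge1$, and
$$u=\tfrac A2x_1^2+v,\quad|v|\le C_1,\quad A\to\infty,\quad\int_T|D^3v|^2\le N,\quad\int_{\sigma T}|D^3v|^2>(1-\sigma)N.$$

Put $Y(x_2)=\sup_{|x_1|<1}(1+|\nabla v|+|D^2v|)$. Cut $T$ into rectangles with sides between $1$ and $2$, and use the interpolation and Sobolev inequalities in each. This gives $\int_{-N}^NY^2\le CN$. The Cauchy–Schwarz inequality, applied separately on $\sigma T$ and on its complement, then gives
$$\int_T|D^3v|\,Y\le C\sqrt\sigma\,N=o(N).\tag{4.1}$$

The functions $v(x_1,Nt)$ are bounded on $(-1,1)^2$ and convex in $t$, hence locally uniformly Lipschitz in $t$. With the bound on $Y$ this makes them equicontinuous on compact sets. Their third $x_1$-derivatives are bounded in $L^2$ and tend to zero away from the origin. So they converge locally uniformly to a function
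$$\tfrac12p(t)x_1^2+g(t)x_1+h(t)$$
that is convex in $t$. On $[-\frac12,\frac12]$ the functions $p,g,h$ are bounded and Lipschitz with absolute constants.

*Case* 1: *$h$ is affine on $[-\frac12,\frac12]$.* Second differences in $t$ are nonnegative for small $x_1$ of either sign, so $g$ is affine there too. Let $k$ be its slope. For $|x_1|\le\lambda/2$ and $|x_2|\le2\lambda N$, up to an affine function,
$$u=\frac{A+p(0)}2\Big(x_1+\frac{k\,x_2}{(A+p(0))N}\Big)^2+O(\lambda^3)+o(1).$$
The axis of this cylinder makes an angle $o(1/N)$ with the vertical. So the rectangle with half-sides $\lambda/4$ and $\lambda N$ along this axis eventually lies in the stated region. Fix the absolute constant $\lambda\le1/4$ so that the term $O(\lambda^3)$ is at most $\frac14C_1(\lambda/4)^2$. Then (b) holds, a contradiction.

*Case* 2: *$h$ is not affine on $[-\frac12,\frac12]$.* Lowering its chord slightly gives an affine $l$ such that $l-h$ is positive at $0$ and negative at $\pm\frac12$. Put
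$$G=l(x_2/N)-v+\tfrac12x_1v_1=l(x_2/N)-u+\tfrac12x_1u_1.$$
Choose $t_1<t_2<0<t_3<t_4$ in four fixed small closed intervals that avoid $0$. The outer two are near $\pm\frac12$ and the inner two are near $0$. By Chebyshev's inequality we can do this with $Y(Nt_i)$ bounded, avoiding any given null set.

Fix a small $\eta>0$ and then a large $M$. For $|x_1|\le\eta$, the function $f=a-A+MG$ is then eventually at most $-1$ at the heights $Nt_1,Nt_4$ and at least $1$ at the heights $Nt_2,Nt_3$. On $W=T\cap\{|x_1|<\eta\}$ define
$$\psi=\begin{cases}f,&Nt_2\le x_2\le Nt_3,\\ 0,&x_2\le Nt_1\text{ or }x_2\ge Nt_4,\\ f_+,&\text{otherwise.}\end{cases}$$
Let $\zeta\ge0$ be smooth, equal to $1$ near $0$, and supported in $(-\eta/2,\eta/2)$. By convexity, $u_1/A-x_1\to0$ uniformly in $W$. We claim that
$$\int_W\nabla a\cdot\nabla\big(\zeta(u_1/A)\psi\big)\le0.\tag{4.2}$$

To see this, fix one member of the sequence. Let $S_\varepsilon u(x)$ be the mean of $u$ on $\partial B(x,\varepsilon)$. In the definition of $f$ replace $a$ and $x_1u_1$ by
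$$4\varepsilon^{-2}(S_\varepsilon u-u)\qquad\text{and}\qquad\varepsilon^{-1}\big(u((1+\varepsilon)x_1,x_2)-u(x)\big).$$
The first expression is the convolution of $a$ with a probability density supported in $B_\varepsilon$. So the modified functions tend to $f$ in $H^1$ and, along a sequence, uniformly on almost every horizontal segment. We choose the four heights among these segments.

Each modified $f$ becomes convex when a multiple of $u$ is added. By the strict signs at the four heights, the modified $\psi$ coincides near every point with the modified $f$, with its positive part, or with $0$. Lemma 4.1 therefore applies to it, and $\varepsilon\to0$ gives (4.2).

Now $|f|+|\nabla G|\le CY$, and the gradient of $\zeta(u_1/A)$ is bounded because $a\le4A$. On $\sigma T$ we eventually have $\zeta(u_1/A)\psi=f$. Thus (4.1) and (4.2) give $\int_{\sigma T}|\nabla a|^2=o(N)$, and hence $\int_T|\nabla a|^2=o(N)$.

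Multiply (2.4), written for $v$, by a cut-off function that is supported in $T$, equals $1$ on $\frac12T$, and has bounded gradient. Integrate the brackets by parts and use (4.1). We obtain $\int_{\sigma T}|D^3v|^2=o(N)$, a contradiction. ∎

*Proof of Theorem* 4.1. We may assume $e>0$. On some good circle of radius in $(1/2,1)$ we have $|a-\operatorname{tr}H|\le Ce$. By Theorem 3.1(ii),
$$a\le\operatorname{tr}H+Ce\quad\text{in }B_{1/2}.\tag{4.3}$$
This proves the theorem if $e\ge c|H|$. So let $e<c|H|$, and fix $y\in B_{1/4}$.

Starting from ($*$) with $r=1/8$ and $\delta=e$, we construct controlled rectangles centered at $y$. We stop if ($*$) ever shows that $u$ is biharmonic. To each rectangle attach $\mu=r/R$ and $E=\delta^2/\mu$.

In case (b) of Lemma 4.2 we pass to $T'$, so that $E'=E$ and $\mu'=\mu/4$. In case (a) we put $E'=(1-\sigma)E$ and proceed as follows.

- If $\mu\le\sigma^5$, keep the axes and $A$, and take half-sides $\sigma r$ and $\sigma^6R$. Then $\mu'=\sigma^{-5}\mu$ and $\delta'=\sqrt{E'\mu'}\ge\sigma^{-2}\delta$, so the new rectangle is controlled.
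- If $\mu>\sigma^5$, apply ($*$) to the disc $B(y,\sigma r)$ with $\delta'=\sqrt{E'}$. Then $\mu'=1\le\sigma^{-5}\mu$.

Fix $s\in(0,1)$ with $(1-\sigma)\sigma^{-5s}\le4^{-s}$. Every step multiplies $E\mu^s$ by at most $4^{-s}$. Since $\delta^2\le E\mu^s$, we have $\delta_j\le2^{-sj}e$ after $j$ steps.

The ratios $r_{j+1}/r_j$ lie between an absolute positive constant and $1/2$. Comparing successive quadratics on $B(y,r_{j+1})$ gives $|A_{j+1}-A_j|\le C(\delta_j+\delta_{j+1})$. So every $A_j$ is within $Ce$ of the larger eigenvalue of $H$. For small $c$, this and (4.3) show inductively that the hypotheses of Lemma 4.2 remain valid.

It follows that for every $\rho\le1/8$, the function $u$ is within $Ce\rho^{2+\gamma}$ of a quadratic on $B(y,\rho)$, with an absolute $\gamma\in(0,1)$. If the construction stops, the smaller radii are covered by the interior estimates for biharmonic functions. By Campanato's characterization of Hölder spaces [4], $u\in C^{2,\gamma}(B_{1/8})$, and $D^2u$ has Hölder seminorm at most $Ce$ there. Its mean over $B_{1/8}$ is within $Ce$ of $H$, which completes the proof. ∎

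The number $e$ is the $L^2$ norm of $D^3F$ over $B(y,R)$ and tends to zero with $R$. Hence $D^2F$ is continuous at all unloaded points, and Hölder continuous near those where it is not zero. Where it is positive definite, (2.3) applies to $\pm\varphi$ for every smooth $\varphi$ with small support, so $a$ is harmonic. This proves Theorem 2.2(iii).

## 5. THE LOADED POINTS

It remains to prove the following statement about a local copy with $\alpha\ne0$.

THEOREM 5.1. *Either $\alpha<0$ and $u-\frac\alpha{8\pi}|x|^2\log|x|$ is biharmonic near $0$, or $u\in C^2\cap H^3$ near $0$ and $\det D^2u(0)=0$.*

Until the end of its proof we assume that the first alternative fails.

Let $r_k=2^{-k}$ and $U_k=\{r_{k+1}\le|x|\le r_k\}$, where $k$ is large. Let $H_k$ and $a_k$ be the means of $D^2u$ and $a$ over $U_k$. Let $e_k$ be the $L^2$ norm of $D^3u$ over $U_k$, and put $\varepsilon_k=e_{k-1}+e_k+e_{k+1}$. Theorem 4.1, applied on small discs, and Poincaré's inequality give
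$$|D^2u-H_k|\le C\varepsilon_k\quad\text{on }U_k.\tag{5.1}$$

Denote the smaller eigenvalue of $D^2u$ by $w$. If $w>0$ on a circle $\partial B_r$, we may apply (2.3) to $\pm\zeta$, where $\zeta$ passes from $1$ to $0$ close to that circle. Thus
$$w>0\text{ on }\partial B_r\quad\Longrightarrow\quad\alpha=\int_{\partial B_r}\partial_ra\quad\Longrightarrow\quad\alpha^2\le2\pi r\int_{\partial B_r}|\nabla a|^2.\tag{5.2}$$

Suppose that the smaller eigenvalue of $H_k$ exceeds a large multiple of $\varepsilon_k$. Then $|\alpha|\le Ce_k$ by (5.1) and (5.2). If $\alpha<0$, Lemma 2.1 gives the excluded alternative. If $\alpha>0$, then $e_k\to0$ by Theorem 3.1, so this can happen for only finitely many $k$. In either case, for large $k$,
$$0\le w\le C\varepsilon_k\quad\text{on }U_k.\tag{5.3}$$

We now derive an identity that does not involve the load. On the open set where the eigenvalue gap $d=a-2w$ is positive, let $\nu=(\cos\theta,\sin\theta)$ and $\tau=(-\sin\theta,\cos\theta)$ be eigenvectors for $a-w$ and $w$. The angle $\theta$ is defined modulo $\pi$ and lies locally in $H^1$. Let subscripts $\nu,\tau$ denote directional derivatives. The symmetry of $D^3u$ gives
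$$d\,\theta_\nu=a_\tau-w_\tau,\qquad d\,\theta_\tau=w_\nu,\qquad\text{hence}\quad d\,[f,\theta]=\nabla f\cdot\nabla w-f_\tau a_\tau\tag{5.4}$$
for every $f\in H^1$.

Let $\chi$ be a Lipschitz function that vanishes on $[0,K]$ for some $K>0$ and satisfies $0<\chi(s)\le s$ for $s>K$. Suppose that in a punctured disc
$$d>0\ \text{ where }a\ge K,\qquad d\,\chi'(a)>\chi(a)\ \text{ where }a>K.\tag{5.5}$$
Put $X(s)=\int_0^s\chi$ and
$$\Phi=\tfrac12\chi(a)\log\frac a{a-2w},$$
with $\Phi=0$ where $a\le K$. As a function of $(a,w)$ it satisfies $\Phi_w=\chi/d$ and $\Phi_a\ge(w/a)(\chi'-\chi/d)\ge0$. By (5.4),
$$\nabla a\cdot\nabla\Phi=P+[X(a),\theta],\qquad P:=\Phi_a|\nabla a|^2+\frac{\chi(a)}d\,a_\tau^2\ge0.$$

Let $\zeta\ge0$ be smooth, and suppose that $\operatorname{supp}\zeta\cap\{a\ge K\}$ is compact in the punctured disc. The function $a$ is harmonic in $\{w>0\}$, and $(\zeta\Phi-\varepsilon)_+$ has compact support in that set. Letting $\varepsilon\to0$ gives $\int\nabla a\cdot\nabla(\zeta\Phi)=0$. Since also $\int[\zeta X(a),\theta]=0$, we obtain
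$$\int\zeta P=\mathcal B(\zeta):=-\int\Phi\,\nabla a\cdot\nabla\zeta+\int X(a)[\zeta,\theta].\tag{5.6}$$

Let $\zeta_k$ be dilates of one radial cut-off function, with $0\le\zeta_k\le1$, equal to $1$ on $B_{r_{k+1}}$ and to $0$ outside $B_{r_k}$. Let $\|\cdot\|_k$ be the root mean square over $U_k$.

In each application below $\varepsilon_k/a_k\to0$ along those $k$ for which $\chi(a)$ is not identically zero on $U_k$. Then $\theta$ is single-valued on $U_k$, so $X(a_k)$ may be subtracted in the last integral. Also $\Phi\le Cw$ and $a_k|\nabla\theta|+|\nabla\Phi|\le C|D^3u|$ on $U_k$. Hence
$$|\mathcal B(\zeta_k)|\le\Big|\int\Phi\nabla a\cdot\nabla\zeta_k\Big|+Ca_k\|a-a_k\|_k\|\nabla\theta\|_{L^2(U_k)}\le C\varepsilon_k^2.\tag{5.7}$$

LEMMA 5.1. *Suppose that $a<K$ on $\partial B_R$, that* (5.5) *holds in $B_R\setminus\{0\}$, and that $\liminf|\mathcal B(\zeta_k)|=0$. Then $a\le K$ in $B_R\setminus\{0\}$.*

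*Proof.* Taking $\zeta=1-\zeta_k$ in (5.6) shows that $P=0$. So $a_\tau=0$ and $w\nabla a=0$ a.e. where $a>K$.

The cofactor matrix $S=(a-w)\,\tau\otimes\tau+w\,\nu\otimes\nu$ of $D^2u$ is divergence free. For $f=\min((a-K)_+,1)$ we have $S\nabla f=0$, so $\operatorname{div}(fSx)=fa$ in the punctured disc. Integrate against $1-\zeta_k$. The cut-off term is at most $C\int_{U_k}a$, which tends to zero. Hence $\int_{B_R}fa=0$, and $f=0$. ∎

LEMMA 5.2. *The function $a$ is bounded near $0$.*

*Proof.* Suppose not, and let $M(r)=\max_{\partial B_r}b$. By Theorem 3.1(ii) and continuity, $M(r)$ increases to infinity as $r$ decreases, once $r$ is small. By Theorem 3.1(iii), $M(r_k)\le Ck$.

We first estimate $e_k$. Apply Theorem 3.1(i) with $T=M(r_{k+1})$. The function $\min(b,T)$ attains $T$ on each circle in $U_{k+1}$. It is therefore at least $T-C\sqrt T$ on some circle in $U_{k-1}$. Thus $M(r_{k+1})/M(r_k)\to1$.

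Integrating (2.4) against the square of a cut-off function for $U_k$ gives the crude bound $e_k\le Ck$. Next let $\Sigma_k=\sum_{j=k_0}^ke_j^2$, with $k_0$ large and fixed. Integrate (2.4) against $\zeta_{k_0-1}-\zeta_k$, and subtract $H_k$ from $D^2u$ in the resulting integral over $U_k$. This gives
$$\Sigma_{k-1}\le CM(r_{k+1})+Ce_k^2.$$
Hence $\Sigma_{k-1}\le\vartheta\Sigma_k+CM(r_{k+1})$ for some $\vartheta<1$. Since $\Sigma_k$ grows at most polynomially, iteration yields
$$\Sigma_k\le CM(r_k)\le Ck.\tag{5.8}$$

By (5.1), (5.3), and (5.8), we have $a\to\infty$ at $0$, $\varepsilon_k\le C\sqrt{a_k}$, and $w\le C\sqrt a$ in some punctured disc $B_R\setminus\{0\}$. Choose $K>\max_{\partial B_R}a$ so large that $w<\frac14\sqrt{Ka}$ there, and let
$$\chi(s)=(s-\sqrt{Ks})_+.$$
Where $a\ge K$ we have $d\ge a/2$. Where $a>K$ we have $d\chi'-\chi\ge\frac12\sqrt{Ka}-2w>0$. So (5.5) holds.

By (5.8) and averaging over $k$, there is a sequence $k\to\infty$ along which
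$$\sum_{i=-1}^{k-k_0}2^{-i/2}e_{k-i}^2\le C.\tag{5.9}$$
Along it $\mathcal B(\zeta_k)$ is bounded, by (5.7). Since $\chi(a)/d\to1$ at the origin, (5.6) shows that $a_\tau$ is square integrable near $0$.

Now consider the functions $a(r_kx)-a_k$ on $\{|x|>1/2\}$ along this sequence. By (5.9), a subsequence converges weakly in $H^1$ on bounded annuli to a function $a^*$ with
$$\int_{1/2<|x|<\rho}|\nabla a^*|^2\le C\sqrt\rho,\qquad\rho\ge1.$$
On bounded annuli $D^2u(r_kx)-H_k$ stays bounded, while the eigenvalue gap of $H_k$ tends to infinity. So we may assume that $\tau(r_kx)$ converges uniformly there to a constant direction. As $a_\tau$ is square integrable, $a^*$ has zero derivative in that direction.

Every point of $\{|x|>1/2\}$ lies on a half-line in this set parallel to that direction. If $\nabla a^*$ were not zero, the last integral would therefore grow at least linearly in $\rho$. So $a^*$ is constant, and by its normalization $a^*=0$.

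On the rescaled annulus $U_k$, then, $a-a_k\to0$ strongly in $L^2$ and $\nabla a\rightharpoonup0$. The function $\Phi$ is bounded in $H^1$ there, so it converges strongly in $L^2$ along a further subsequence. Both terms in the middle of (5.7) tend to zero. Lemma 5.1 now gives $a\le K$, a contradiction. ∎

*Proof of Theorem* 5.1. By Lemma 5.2 and Theorem 3.1(iv), $u\in H^3$ near $0$. So $\sum e_k^2<\infty$, and $w\to0$ at the origin by (5.3).

Let $K>\liminf a_k$ and $\chi(s)=(s-K)_+$. Condition (5.5) holds wherever $w<K/2$. By (5.1) there are arbitrarily small circles on which $a<K$, and $\mathcal B(\zeta_k)\to0$ by (5.7). Lemma 5.1 gives $\limsup_{x\to0}a\le K$. Together with (5.1), this shows that $a$ has a limit $a(0)$.

If $a(0)=0$, then $D^2u\to0$ and we are done. Otherwise $\theta$ is single-valued in a punctured disc, and we must show that it converges. Put
$$q_k=\int_{U_k}\big(|\nabla w|^2+|\nabla\theta|^2\big)\le Ce_k^2,\qquad Q_k=\sum_{j\ge k}q_j.$$
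Since $\alpha\ne0$ and $e_k\to0$, (5.2) shows that $w$ has a zero on $\partial B_r$ for at least half of the radii $r\in(r_{k+1},r_k)$. Poincaré's inequality, first on these circles and then on $U_k$, gives $\|w\|_k\le C\sqrt{q_k}$.

Take $\chi(s)=(s-a(0)/2)_+$. The first inequality in (5.7) now gives $|\mathcal B(\zeta_k)|\le Ce_k\sqrt{q_k}$. Use (5.6) with $\zeta=\zeta_k-\zeta_j$ and let $j\to\infty$. We get
$$\int\zeta_ka_\tau^2\le Ce_k\sqrt{q_k}.$$
By (5.4) with $f=w$,
$$\int\zeta_k\frac{|\nabla w|^2}d=\int\zeta_k\frac{w_\tau a_\tau}d-\int w\,[\zeta_k,\theta],$$
and the last term is at most $Cq_k$ in absolute value. Also $|\nabla\theta|\le C(|\nabla w|+|a_\tau|)$ by (5.4). Altogether
$$Q_k\le Ce_k\sqrt{q_k}.$$

If some $Q_k$ vanishes, $\theta$ is constant near $0$. Otherwise
$$\frac1{Q_{k+1}}-\frac1{Q_k}\ge\frac{q_k}{Q_k^2}\ge\frac c{e_k^2}.$$
Summing, and using the Cauchy–Schwarz inequality with $\sum e_k^2<\infty$, we find $Q_k\le Ck^{-2}$. Therefore $\sum_{j=k}^{2k}\sqrt{q_j}\le Ck^{-1/2}$, and $\sum\sqrt{q_j}$ converges.

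The means of $\theta$ over $U_k$ and $U_{k+1}$ differ by at most $C(\sqrt{q_k}+\sqrt{q_{k+1}})$, so they converge. By (5.1), the oscillation of $\theta$ on $U_k$ tends to zero. Thus $D^2u$ has a limit at $0$, and this limit has rank one. ∎

Theorem 5.1 and the results of Sections 3 and 4 give parts (i) and (ii) of Theorem 2.2, whose proof is now complete.

We close by showing that both alternatives in Theorem 2.2(ii) occur. Condition (2.1) gives
$$\sum\alpha_i=0,\qquad\sum\alpha_iz_i=\|F\|^2.\tag{5.10}$$
If all $V_i$ lie in $\Omega$ and the data are not affine, some $\alpha_i$ is therefore positive, and (b) holds at that point. For (a) we use a regular pyramid.

EXAMPLE. Let $\Omega=B_1$. Prescribe the value $-1$ at the origin and $0$ at $N$ equally spaced points of $\partial B_1$, and let $F_N$ solve (**P**). With $r=|x|$, the function
$$F_\infty=r^2-1+\tfrac23r^2\log(1/r)$$
has Hessian eigenvalues $\frac43\log(1/r)$ and $\frac43(1+\log(1/r))$. It is thus feasible for every $N$. Its second radial derivative vanishes on $\partial B_1$. Integration by parts then shows that it is the unique minimizer of $\|\cdot\|$ among functions equal to $0$ on $\partial B_1$ and to $-1$ at the origin. Every weak limit of the $F_N$ is such a function, and $\|F_N\|\le\|F_\infty\|$. Hence $F_N\to F_\infty$ in $H^2$.

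By (5.10), the numbers $\ell(|x|^2/2)$ are bounded in $N$. So by Theorem 3.1 the $F_N$ are bounded in $H^3$ near $\partial B_{1/2}$. For suitable radii $s=s_N$ near $1/2$, the Cauchy data of $F_N-F_\infty$ on $\partial B_s$ are bounded in $H^3\times H^2$ and tend to zero in $L^2$. By interpolation they tend to zero in $H^{11/4}\times H^{7/4}$. Their biharmonic extensions $h_N$ therefore tend to zero in $C^2(\bar B_s)$.

For large $N$ the function
$$F_\infty+h_N-h_N(0)\,g_s/s^2$$
is convex in $B_s$. It minimizes the energy there among functions with the Cauchy data of $F_N$ and the value $-1$ at $0$, so it equals $F_N$. Alternative (a) thus holds at the apex for all large $N$, with a coefficient that tends to $2/3$.
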